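# Sharper Bounds for SINR-driven Spectrum Distribution in the Plane via Inversion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Linear constraints are a convenient substitute for physical interference constraints, provided that they waste little spectrum. We study this waste for the Optimus constraints of Cao, Yang, Zhou, Zhang and Zheng. Nodes are points in the plane with arbitrary transmit powers, a common received signal strength, and geometric pathloss with exponent $\alpha\ge2$. The known guarantee is that every node keeps its share of any achievable allocation up to a factor of $\min\{2^\alpha+1,10\}$ and rounding. We reduce this factor for every $\alpha\ge 2$: from 5 to 3.6 at $\alpha=2$, from 9 to 4.34 at $\alpha=3$, to less than 5.5 whenever $\alpha\le6$, and to at most 7 in all cases. We also show that the best factor for these constraints is exactly 4 at $\alpha=2\log_2(1+\sqrt2)$, and that it converges to exactly 6 as $\alpha\to\infty$. The guarantees hold for any number of bands and require no change to the algorithm.

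## 1. INTRODUCTION

A spectrum authority that describes interference by linear inequalities faces a basic question: how much usable spectrum do the inequalities exclude? The answer determines the guarantee of the auctions and admission rules built on them.

Optimus [1] uses one inequality per node, and a local adjustment algorithm turns any integer solution into an allocation that meets all SINR requirements. Its authors prove that, under geometric propagation and linear power assignment, an achievable vector $\mathbf V$ of band counts satisfies the inequalities after division by $\min\{2^\alpha+1,10\}$. This factor reaches 10 already at $\alpha\approx3.17$. We know of no later work that lowers it.

In this paper, we revisit that guarantee in the setting of its proof: nodes are points in the plane, transmit powers are arbitrary, and all nodes tolerate the same interference. We invert the plane about a node, which turns the loss of Optimus into an extremal problem on weighted point sets. Our analysis of that problem gives the following results in this setting:

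- **A smaller universal bound** – Optimus achieves $\lfloor\mathbf V/7\rfloor$ for every $\alpha\ge2$, every achievable $\mathbf V$ and every number of bands.
- **Stronger bounds at common exponents** – For $\alpha=2,3,4,5,6$, the factors $5,9,10,10,10$ become $3.6,\ 4.34,\ 5.06,\ 5.28,\ 5.49$. Each is within 15% of the best factor that the constraints allow.
- **Tightness** – The best factor is exactly 4 at $\alpha=2\log_2(1+\sqrt2)\approx2.543$, and it tends to 6 as $\alpha\to\infty$.

The smallest factor that works for all exponents therefore lies between 6 and 7. We do not determine it exactly.

## 2. PRELIMINARIES

In this section, we fix the model and define the quantity to be bounded.

There are $M$ identical bands and $K$ nodes at distinct points $z_1,\dots,z_K$ of the plane, which we identify with $\mathbb C$. Node $j$ has transmit power $P_j>0$ and causes interference
$$I_{j,i}=P_j/|z_j-z_i|^\alpha$$
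at node $i$, where $\alpha\ge2$. Under linear power assignment, all nodes have the same received signal strength $S$. With SINR threshold $\beta$ and noise $N$, each node tolerates interference $I^{max}=S/\beta-N>0$. We measure distances between points, as does the geometric proof in [1, Lemma 4]. Throughout, $p=\alpha/2$.

**Definition 1.** An *allocation* assigns a set $X_m$ of nodes to each band $m$. It is *successful* if $\sum_{j\in X_m\setminus\{i\}}I_{j,i}\le I^{max}$ for all $m$ and all $i\in X_m$.

**Definition 2.** A vector $\mathbf V=(V_1,\dots,V_K)$ is *achievable* if some successful allocation gives each node $i$ exactly $V_i$ bands.

The Optimus constraints are
$$V_i+\sum_{j\ne i}V_j\min\Big\{1,\frac{I_{j,i}}{I^{max}}\Big\}\le M,\qquad 1\le i\le K.\tag{1}$$
We use one earlier result [1, Theorem 1]: *when the pathloss is symmetric, as it is here, every nonnegative integer vector satisfying (1) is achievable, and the band adjustment algorithm of [1] finds a successful allocation for it.*

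**Definition 3.** A number $c>0$ is a *valid bound* for $\alpha$ if $\lfloor\mathbf V/c\rfloor$ satisfies (1) for every network, every $M$ and every achievable $\mathbf V$. The floor is taken in each coordinate. Let $c^*(\alpha)$ be the infimum of the valid bounds.

Thus Optimus achieves $\lfloor\mathbf V/c\rfloor$ whenever $c$ is valid. The performance bound [1, Theorem 2] states that $\min\{2^\alpha+1,10\}$ is valid.

## 3. A CASE FOR COMBINING CONSTRAINTS

In this section, we explain where the factor 10 loses. Its proof splits the plane around a node $i$ into five sectors. On each band, a sector contributes at most two units to (1): one from its nearest transmitter, and one from all its other transmitters.

Two examples show how much of this can occur. In the first, five transmitters form a regular pentagon around $i$, and each causes interference $I^{max}$ there. For large $\alpha$ they barely disturb each other, so the first five units are real.

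In the second, we add a very distant and very strong transmitter that causes almost $I^{max}$ at $i$. The total approaches 6. But this transmitter nearly exhausts the tolerance of all five others at once, whereas the sector argument lets every sector spend that tolerance separately.

These examples suggest two principles for a sharper analysis:

- *Combine the constraints of several receivers.* A distant transmitter is heard by all of them and should be paid for only once.
- *Count the interference among nearby transmitters.* When many of them surround a node, or when $\alpha$ is small, they consume much of each other's tolerance.

## 4. THE INVERTED PROBLEM

We now rewrite the constraints of one band in a form suited to both principles.

### 4.1 The Inverted Interference Constraints

For distinct nonzero $x,y\in\mathbb C$, let
$$g(x,y)=\Big(\frac{|y|}{|y-x|}\Big)^{\alpha}.$$
If $t=|x|/|y|$ and $\theta$ is the angle between $x$ and $y$, then
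$$g(x,y)=D^{-p},\qquad D=1-2t\cos\theta+t^2.\tag{2}$$

**Definition 4.** A *configuration* is a finite set $Y\subset\mathbb C\setminus\{0\}$ with weights $0<w_y\le1$ such that
$$\sum_{x\in Y\setminus\{y\}}w_x\,g(x,y)\le1\qquad\text{for all }y\in Y.\tag{3}$$
Its *total weight* is $W=\sum_y w_y$. Let $W^*(\alpha)$ be the supremum of $W$ over all configurations.

### 4.2 The Equivalent Optimization Problem

**Theorem 1.** *A number $c$ is a valid bound if and only if $c\ge W^*(\alpha)$. In particular, $c^*(\alpha)=W^*(\alpha)$.*

**PROOF.** Suppose $c\ge W^*(\alpha)$. The points $\pm1$ with unit weights form a configuration, so $c\ge2$. Fix a successful allocation, a band $m$ and a node $i$, and translate so that $z_i=0$. For $j\in X_m\setminus\{i\}$, put
$$y_j=1/z_j,\qquad w_j=\min\{1,I_{j,i}/I^{max}\}.$$
Then $P_j\ge I^{max}w_j|z_j|^\alpha$. For distinct $j,k\in X_m\setminus\{i\}$ this gives
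$$\frac{I_{j,k}}{I^{max}}\ge w_j\frac{|z_j|^\alpha}{|z_j-z_k|^\alpha}=w_j\,g(y_j,y_k).$$
Hence these weighted points form a configuration. Band $m$ contributes at most $W^*(\alpha)$ to the left side of (1) if $i\notin X_m$, and at most 2 if $i\in X_m$. The left side is therefore at most $cM$, so both $\mathbf V/c$ and $\lfloor\mathbf V/c\rfloor$ satisfy (1).

Conversely, take a configuration with $W>c$. For each $y\in Y$, place a node at $1/y$ with power $I^{max}w_y|y|^{-\alpha}$. By (3), these nodes can share a band. Add a node at the origin, give it $\lceil c\rceil$ bands, and let the others share all remaining bands. For $\lfloor\mathbf V/c\rfloor$, the left side of (1) at the origin is at least $W\lfloor(M-\lceil c\rceil)/c\rfloor$, which exceeds $M$ for large $M$. $\square$

## 5. PERFORMANCE BOUNDS

In this section, we bound $c^*(\alpha)$ from above and then examine how tight the bound is.

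**Upper Bounds.** Define
$$c(\alpha)=\begin{cases}\dfrac{4\,(2^{\alpha/2}+\alpha+2^{-\alpha/2})}{2+\alpha+2^{1-\alpha/2}}, & 2\le\alpha<4,\\[3mm] \dfrac{21}{5}+\dfrac{3\alpha}{14}, & 4\le\alpha\le6,\\[3mm] 7, & \alpha>6.\end{cases}$$

**Theorem 2.** *In the model of Section 2, for any number of bands, if $\mathbf V$ is achievable then $\lfloor\mathbf V/c(\alpha)\rfloor$ satisfies (1) and is achieved by Optimus.*

**PROOF.** By Theorem 1 and [1, Theorem 1], it suffices to establish the next two lemmas. Both are proved in the Appendix.

**Lemma 1.** *If $2\le\alpha\le6$, every configuration has $W\le c(\alpha)$.*

**Lemma 2.** *If $\alpha\ge6$, every configuration has $W\le7$.* $\square$

For $2\le\alpha<4$ we can write
$$c(\alpha)=4+\frac{2(2^p-2-2^{-p})}{1+p+2^{-p}}.\tag{4}$$
The numerator is at most $3.5$ and the denominator is at least $2.5$. Together with $c(6)<5.49$, this gives $c(\alpha)<5.5$ on $[2,6]$.

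Let $\alpha_0=2\log_2(1+\sqrt2)$. For $\alpha\le\alpha_0$, (4) gives $c(\alpha)\le4$, while for $\alpha\ge\alpha_0$ the earlier bound exceeds $6.8$. Hence $c(\alpha)<\min\{2^\alpha+1,10\}$ for every $\alpha\ge2$.

**Tightness.** The interference at a vertex of a regular $n$-gon with unit weights is
$$E_n(\alpha)=\sum_{k=1}^{n-1}\big(2\sin(\pi k/n)\big)^{-\alpha}.$$

**Theorem 3.** *In the model of Section 2:*

*(a) if $n\ge2$ and $E_n(\alpha)\le1$, then $c^*(\alpha)\ge n+1-E_n(\alpha)$;*

*(b) $c^*(\alpha_0)=4$;*

*(c) $c^*(\alpha)\to6$ as $\alpha\to\infty$.*

**PROOF.** (a) The $n$-th roots of unity with unit weights form a configuration. If $E_n<1$, add a point $x$ of any positive weight below $1-E_n$. As $x\to0$, we have $g(x,y)\to1$ and $g(y,x)\to0$ for each root $y$. So (3) holds once $|x|$ is small enough, and Theorem 1 applies.

(b) At $\alpha_0$ we have $2^{\pm p}=\sqrt2\pm1$, so $E_4=2\cdot2^{-p}+4^{-p}=1$. Part (a) gives $c^*\ge4$, and (4) gives $c^*\le4$.

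(c) Since $E_5(\alpha)\to0$, part (a) gives $\liminf c^*\ge6$. The reverse inequality is the next lemma, proved in the Appendix.

**Lemma 3.** $\limsup_{\alpha\to\infty}W^*(\alpha)\le6$. $\square$

The lower bounds concern the constraints (1) with arbitrary powers. They do not restrict other algorithms, or the heuristic step with which Optimus afterwards fills unused bands.

## 6. EVALUATION

In this section, we compare the bounds numerically. Table 1 evaluates the proved formulas and involves no simulation. Upper bounds are rounded up and lower bounds down.

| $\alpha$ | Bound of [1] | Theorem 2 | Lower bound | $n$ in Theorem 3(a) |
|---|---|---|---|---|
| 2 | 5 | 3.60 | 3.33 | 3 |
| $\alpha_0\approx2.543$ | 6.83 | 4 | 4 | 4 |
| 3 | 9 | 4.34 | 4.16 | 4 |
| 4 | 10 | 5.06 | 4.43 | 4 |
| 5 | 10 | 5.28 | 5.02 | 5 |
| 6 | 10 | 5.49 | 5.20 | 5 |

**Table 1: Bounds on $c^*(\alpha)$.**

The real vector $\mathbf V/c(\alpha)$ also satisfies (1). Consequently, maximizing spectrum utilization, max-min fairness or revenue with fixed nonnegative unit prices over (1) loses at most the factor $c(\alpha)$ before rounding.

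## 7. RELATED WORK

Three lines of research are closest to this paper.

First, Optimus [1] supplies the constraints, the allocation algorithm, and the band-by-band summation used in Theorem 1. Its sector argument adapts one of Goussevskaia et al. [2]. For links with linear power, the interference of a feasible set is also known to be bounded by a constant [3, 4], and constant-factor algorithms exist for weighted capacity [4] and scheduling [5]. Conflict graphs handle more general link problems within doubly logarithmic factors [6]. These works concern the order of growth of the approximation ratio, whereas we study the value of the constant for (1).

Second, Ganesan [7] identifies the worst-case loss of related linear constraints with an interference degree, and Theorem 1 is the analogous observation for (1). For equal powers in the plane, he determines how many simultaneously active stations can each conflict with a given station [8, 9]. Radial projection, the comparison with regular polygons, the sums $E_n$ and the threshold $\alpha_0$ all appear there, and we use these ideas. Our upper bounds must in addition handle unequal powers and arbitrarily many weak interferers. For the hypergraph weights studied in [9], such interferers make the loss unbounded.

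Third, bounding an energy from below by positive definite functions is the linear programming method of Delsarte, Goethals and Seidel [10], Yudin [11], and Cohn and Kumar [12]. The proof of Lemma 1 carries this method from points on a circle to weighted points at arbitrary distances from the origin.

## 8. CONCLUSION AND FUTURE WORK

For point nodes in the plane with geometric pathloss and linear power assignment, we have lowered the guarantee factor of Optimus at every exponent $\alpha\ge2$. The new factor is below 5.5 for $\alpha\le6$ and never exceeds 7. We have also found the exact factor at $\alpha_0$ and in the limit $\alpha\to\infty$.

Two questions remain open. The first is whether 6 is a valid bound for every $\alpha>6$, which would make it the optimal universal constant. The second is the exact value of $c^*(\alpha)$ at other finite exponents.

## APPENDIX

All configurations below are assumed nonempty.

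### Proof of Lemma 1

Let $\Gamma(\tau)=\frac12\big[(1+\tau)^{p+1}+(1-\tau)^{p+1}\big]$ for $|\tau|\le1$. We first reduce the claim to an inequality on the unit disk.

**Lemma 4.** *Let $\kappa,h_0>0$ and $h_1,h_2,h_3\ge0$. Suppose that every $\omega\ne1$ with $|\omega|\le1$ satisfies*
$$\kappa\,\Gamma(\tau)\,(2-2\xi)^{-p}\ge\sum_{k=0}^3h_k\operatorname{Re}\omega^k,\qquad\text{where }\xi=\operatorname{Re}\omega,\ \ \tau^2=1-|\omega|^2.\tag{5}$$
*Then every configuration has $W\le(\kappa+h_0+h_1+h_2+h_3)/h_0$.*

**PROOF.** For $x,y\in Y$, put
$$T=|x|^2+|y|^2,\qquad\omega=\frac{2x\bar y}{T},\qquad\tau=\frac{|y|^2-|x|^2}{T}.$$
Then $\tau^2=1-|\omega|^2$ and $|x-y|^2=T(1-\xi)$. For $x\ne y$ it follows that
$$|y|^2g(x,y)+|x|^2g(y,x)=T\,\Gamma(\tau)\,(2-2\xi)^{-p}.$$

Let $Z=\sum_yw_y|y|^2$. Multiply this identity by $w_xw_y$ and sum over ordered pairs $x\ne y$. By (3), the left side sums to at most $2Z$. We now apply (5) and add the diagonal terms, for which $\omega=1$ and $\sum_yw_y^2T\le2Z$. This gives
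$$\sum_{k=0}^3h_k\sum_{x,y\in Y}w_xw_y\,T\operatorname{Re}\omega^k\le2Z\Big(\kappa+\sum_{k=0}^3h_k\Big).$$

The inner sum equals $2WZ$ for $k=0$, and $2|\sum_xw_xx|^2\ge0$ for $k=1$. For $k=2,3$ we have $T^{1-k}=\int_0^\infty s^{k-2}e^{-sT}ds$, so the inner sum equals
$$2^k\int_0^\infty s^{k-2}\Big|\sum_xw_xx^ke^{-s|x|^2}\Big|^2ds\ge0.$$
Dropping the terms with $k\ge1$ proves the lemma. $\square$

It remains to choose the coefficients. Note that $\operatorname{Re}\omega^2=2\xi^2-|\omega|^2$ and $\operatorname{Re}\omega^3=4\xi^3-3\xi|\omega|^2$. We will replace $\Gamma$ by a lower bound of the form $1+\gamma\tau^2$. For fixed $\xi\in[-1,1)$, both sides of (5) are then affine in $\tau^2\in[0,1-\xi^2]$, so only the two endpoints need checking.

**Step 1: $1\le p\le2$.** Put $q=p-1+2^{-p}$. Then $p/2\le q\le p$, because $q-p/2$ vanishes at $p=1$ and is increasing. Choose
$$\kappa=2^p,\qquad(h_0,h_1,h_2,h_3)=(1+q/2,\ p,\ q/2,\ 0).$$
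Bernoulli's inequality gives $(1\pm\tau)^{p+1}\ge(1\pm\tau)(1\pm p\tau)$, so $\Gamma\ge1+p\tau^2$. It suffices to prove
$$(1+p\tau^2)(1-\xi)^{-p}\ge1+p\xi+q\xi^2+\tfrac q2\tau^2.\tag{6}$$

Let $f(\xi)=(1-\xi)^{-p}$. Taylor's formula reads
$$f(\xi)=1+p\xi+\xi^2\int_0^1(1-s)f''(s\xi)\,ds.$$
The integral increases with $\xi$ and equals $q$ at $\xi=-1$. This proves (6) for $\tau=0$. If $\xi\ge0$, then $pf(\xi)\ge q/2$, so (6) follows for all $\tau$.

If $\xi<0$, put $v=1-\xi\in(1,2]$. At the endpoint $\tau^2=v(2-v)$, the left side of (6) is at least $2^{-p}+(2-v)p/v$. The right side equals $2^{-p}+(2-v)(p-qv/2)$. Since
$$\frac pv+\frac{qv}2\ge p\Big(\frac1v+\frac v4\Big)\ge p,$$
(6) holds. Lemma 4 gives $W\le(2^p+1+p+q)/(1+q/2)$, which is the first branch of $c(\alpha)$.

**Step 2: $2\le p\le3$.** Choose
$$\kappa=3p+2.4,\qquad(h_0,h_1,h_2,h_3)=(7,12,6,2).$$
Convexity of $s\mapsto s^{p-1}$ gives $\Gamma''\ge p(p+1)$. Also $\Gamma(0)=1$, $\Gamma'(0)=0$ and $p(p+1)\ge7p-9$. Hence $\Gamma\ge1+\gamma\tau^2$ with $\gamma=(7p-9)/2$.

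As a function of $p\in[2,3]$, the product $\kappa(1+\gamma\tau^2)(2-2\xi)^{-p}$ is log-concave, so it is smallest at $p=2$ or $p=3$. The right side of (5) does not depend on $p$. We therefore need only the cases
$$(p,\kappa,\gamma)=(2,\ 8.4,\ 2.5)\qquad\text{and}\qquad(p,\kappa,\gamma)=(3,\ 11.4,\ 6).$$

At $\tau=0$, the right side of (5) is $(1+2\xi)^3$. With $s=2-2\xi>0$, we need $s^p(3-s)^3\le\kappa$. For $p=2$ the maximum is $8.39808$, at $s=6/5$. For $p=3$ it is $11.390625$, at $s=3/2$. Both inequalities hold.

At $\tau^2=1-\xi^2$, the right side is $7+12\xi+6\xi^2+2\xi^3$. Subtract it from the left side and multiply by $(1-\xi)^p$. For $p=2$ the result is
$$(0.35+2\xi+5.75\xi^2)-2\xi^3(1+\xi+\xi^2).$$
For $\xi\le0$ this is positive, since the first quadratic has negative discriminant. For $0\le\xi\le1$ it is positive, since $2\xi+5.75\xi^2\ge6\xi^3$.

For $p=3$ the result is
$$2.975+9\xi+0.45\xi^2-13\xi^3+2\xi^6.$$
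For $\xi\le0$ this is positive, since $9\xi-13\xi^3\ge-6\sqrt{3/13}>-2.9$. For $0\le\xi\le1$, the inequality $2\xi^6\ge4\xi^3-2$ bounds it below by $0.975+9\xi-9\xi^3>0$.

Thus (5) holds, and Lemma 4 gives $W\le(29.4+3p)/7=21/5+3\alpha/14$. $\square$

### Proof of Lemma 2

We select some points as leaders and combine their constraints, in three steps.

**Step 1: Choosing the leaders.** In the notation of (2), say that $x$ is *shadowed* by $y$ if $D<1-t$, or equivalently $t<2\cos\theta-1$. We have
$$D-(2-2\cos\theta)=(t-1)(t+1-2\cos\theta).$$
So if $|x|\le|y|$ and $x\neq y$ is not shadowed by $y$, then $0<D\le2-2\cos\theta$. In that case $\theta\ne0$ and
$$g(x,y)\ge\big(2\sin(\theta/2)\big)^{-\alpha}.\tag{7}$$

Scan $Y$ in order of nonincreasing modulus. When $x$ is reached, let $G(x)$ be the sum of $g(x,y)$ over the leaders $y$ chosen so far. Make $x$ a *leader* unless $G(x)\ge5$ or an earlier leader shadows $x$. Let $L$ be the final set of leaders, and let $k=|L|$.

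**Step 2: Covering the other points.** Let $o$ and $r$ be the center and radius of the smallest closed disk containing $L$. Its center lies in the convex hull of the leaders on its boundary. So $o=\sum_y\pi_yy$ for a probability vector $\pi$ supported on those leaders, and every $x\in\mathbb C$ satisfies
$$\sum_y\pi_y|y-x|^2=r^2+|x-o|^2.$$
Put $R^2=r^2+|o|^2>0$. Taking $x=0$ shows that $\mu_y=\pi_y|y|^2/R^2$ is a probability vector. For $x\in Y\setminus L$, Jensen's inequality for $s\mapsto s^{-p}$ gives
$$\sum_{y\in L}\mu_y\,g(x,y)\ge\Big(\frac{r^2+|x-o|^2}{R^2}\Big)^{-p}.\tag{8}$$

We claim that
$$\sum_{y\in L}\Big(\mu_y+\frac15\Big)g(x,y)\ge1\qquad\text{for all }x\in Y\setminus L.\tag{9}$$
This is immediate if $G(x)\ge5$. Otherwise some leader $y'$ shadows $x$. Write $x=\zeta y'$ and $|1-\zeta|^2=1-d$, so that $|\zeta|<d<1$. Since $x-o=\zeta(y'-o)-(1-\zeta)o$, we get $|x-o|\le dr+\sqrt{1-d}\,|o|$. Hence
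$$r^2+|x-o|^2\le R^2+d\big(dr^2+2\sqrt{1-d}\,r|o|-|o|^2\big).$$
Now $2\sqrt{1-d}\,r|o|\le\frac35(1-d)r^2+\frac53|o|^2$. The expression in parentheses is therefore at most
$$\Big(\frac35+\frac{2d}5\Big)r^2+\frac23|o|^2\le\Big(\frac23+\frac d3\Big)R^2.$$
Comparing with the binomial series, we obtain
$$\frac{r^2+|x-o|^2}{R^2}\le1+\frac{2d}3+\frac{d^2}3\le(1-d)^{-2/3}.$$
Let $u=g(x,y')=(1-d)^{-p}$. By (8) and the weighted AM-GM inequality, the left side of (9) is at least
$$u^{-2/3}+\frac u5=\frac35\Big(\frac53u^{-2/3}\Big)+\frac25\Big(\frac u2\Big)\ge\Big(\frac{125}{108}\Big)^{1/5}>1.$$
This proves (9).

**Step 3: Counting the leaders.** Multiply (3) by $\mu_y+1/5$ and sum over $y\in L$. By (9),
$$\sum_{x\notin L}w_x+\frac15\sum_{x\in L}w_xG(x)\le1+\frac k5.$$
Every leader has $G(x)<5$ and $w_x\le1$, so
$$W\le1+\frac k5+\sum_{x\in L}\Big(1-\frac{G(x)}5\Big).\tag{10}$$
If $k\le5$, this is at most 7.

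Suppose $k\ge6$. The leaders have distinct directions. Let $\theta_1,\dots,\theta_k$ be the gaps between cyclically consecutive directions, which sum to $2\pi$. Each consecutive pair contributes a term to $G$ at its later-scanned member. By (7) and the convexity of $(2\sin(\theta/2))^{-\alpha}$ on $(0,2\pi)$,
$$\sum_{x\in L}G(x)\ge k\eta_k,\qquad\eta_k=\big(2\sin(\pi/k)\big)^{-\alpha}.$$
So (10) gives $W\le1+\frac k5(6-\eta_k)$. For $k=6$ we have $\eta_6=1$, and the bound is 7. For $k\ge7$ and $\alpha\ge6$ we have $\eta_k\ge(k/2\pi)^6$. Thus $\eta_7>1.9$, $\eta_8>4$, and $\eta_k>6$ for $k\ge9$. In each of these cases the bound is below 7. $\square$

### Proof of Lemma 3

Take a sequence of configurations with $\alpha\to\infty$ whose total weights converge to $W_\infty$. By Lemma 2 these weights are bounded, and it suffices to show $W_\infty\le6$. We omit the sequence index and pass to subsequences freely. Since $g$ is invariant under scaling, we assume that the largest modulus in each configuration is 1.

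**Step 1: Passing to the limit.** Place mass $w_x$ at $\alpha x$ for each $x\in Y$. Along a subsequence, these measures converge vaguely to a finite measure $\nu$ on $\mathbb C$. By a diagonal argument, choose $\Lambda\to\infty$ with $\Lambda\le\sqrt\alpha$ so that the weight of $\{x:\alpha|x|\le\Lambda\}$ tends to $\nu(\mathbb C)$.

Scan the remaining points in order of nonincreasing modulus. Keep a point unless its angle $\theta$ to an earlier kept point satisfies $2\cos\theta\ge1+\alpha^{-1/2}$. The threshold angle tends to $60^\circ$, so eventually at most six points are kept.

If $x$ is discarded because of $y$, then $\Lambda/\alpha\le t\le1$ in (2), and
$$D\le1-t(1+\alpha^{-1/2}-t)\le1-\Lambda/\alpha.$$
The last inequality holds at both ends of the range of $t$, and hence throughout by convexity. Thus $g(x,y)\ge e^{\Lambda/2}$. By (3), the discarded weight is at most $6e^{-\Lambda/2}\to0$.

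We may assume that the number of kept points is fixed, and that their weights, moduli and directions converge. Their limiting directions are at least $60^\circ$ apart. Let $A$ consist of the kept points with a nonzero limit, identified with these limits. It is nonempty, since the first point scanned has modulus 1. Let $B$ consist of the kept points that tend to 0 and have positive limiting weight. With $w(\cdot)$ denoting limiting weight,
$$W_\infty=w(A)+w(B)+\nu(\mathbb C).\tag{11}$$

**Step 2: Constraints in the limit.** We establish three facts.

*(i) For $a\in A$, let $J_a$ be the limiting contribution of the other kept points to (3) at $a$. Then*
$$\int\exp\big(\operatorname{Re}(u/a)\big)\,d\nu(u)\le1-J_a.$$
Indeed, as $y\to a$, the function $g(u/\alpha,y)=|1-u/(\alpha y)|^{-\alpha}$ converges to the integrand locally uniformly.

This has two consequences. The closed half-plane $H_a=\{u:\operatorname{Re}(u/a)\ge0\}$ has $\nu(H_a)\le1$. Also, if $0\in\operatorname{conv}A$, then some convex combination of the numbers $1/a$ vanishes, and convexity of the exponential gives
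$$\nu(\mathbb C)\le1-\min_{a\in A}J_a.\tag{12}$$

*(ii) Each direction of $B$ is at least $90^\circ$ from every point of $A$ and from every nonzero point of $\operatorname{supp}\nu$.*

By (2), $g(x,y)\to\infty$ if $t\to0$, $\alpha t\to\infty$, and $\theta$ stays below a fixed acute angle. The conditions on $t$ hold when $x$ belongs to $B$ and $y$ to $A$. They also hold when $\alpha x$ lies in a small disk about a nonzero point of $\operatorname{supp}\nu$ and $y$ belongs to $B$. In both cases the weight of the points $x$ is bounded away from zero, so an acute limiting angle would violate (3).

*(iii) The nonzero points of $\operatorname{supp}\nu$ are at least $60^\circ$ apart, and each is an atom of mass at most 1.*

Suppose two such points $u,u'$ with $|u'|\le|u|$ make a smaller angle. Then $|u-u'|<|u|$, so (3) eventually fails at a point $y$ with $\alpha y$ near $u$. Hence the support is finite.

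Next, consider the points $x$ with $|\alpha x-u|<|u|/5$. Any two of them have $g\ge2^\alpha$. Their total weight is thus at most $2^{1-\alpha}$ if there are two or more, and at most 1 otherwise. So $\nu(\{u\})\le1$.

**Step 3: The case $|A|+|B|\le5$.** If $\nu(\mathbb C)\le1$, we are done by (11). Assume $\nu(\mathbb C)>1$. By (12), $0\notin\operatorname{conv}A$. After a rotation, the directions of $A$ span an arc $[-\psi,\psi]$ with
$$30^\circ(|A|-1)\le\psi<90^\circ.$$
In particular, $|A|\le3$.

The half-planes $H_a$ of the extreme members of $A$ have total mass at most 2. They cover everything except the directions in the open arc $U=(90^\circ+\psi,\ 270^\circ-\psi)$, whose length is at most $60^\circ(4-|A|)$.

Let $n$ be the number of nonzero atoms of $\nu$ with direction in $U$. By (ii), the directions of $B$ lie in the closure of $U$. These $n+|B|$ directions are pairwise at least $60^\circ$ apart, so $n+|B|\le5-|A|$. If this inequality is strict, then
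$$W_\infty\le|A|+|B|+n+2\le6.$$

Suppose equality holds. Then $\psi=30^\circ(|A|-1)$, and the $n+|B|$ directions run from one end of $U$ to the other in steps of exactly $60^\circ$. The two ends belong to $B$, because $U$ is open. By (ii), no atom is $60^\circ$ from a member of $B$, so all these directions belong to $B$.

Applying (ii) again confines the nonzero support of $\nu$ to the directions $[-\psi,\psi]$. These lie in a single half-plane $H_a$: take any $a\in A$ if $|A|\le2$, and the middle one if $|A|=3$. Hence $\nu(\mathbb C)\le1$, a contradiction.

**Step 4: The case $|A|+|B|=6$.** The limiting directions form a regular hexagon. Since $A$ is nonempty, (ii) forces $B=\emptyset$. Thus $0\in\operatorname{conv}A$ and (12) applies. If one of the six limiting weights is zero, then $W_\infty\le5+1$. So assume that all six are positive.

Label the kept points $y_1,\dots,y_6$ cyclically. For the pair $y_l,y_{l+1}$, let $t_l\le1$ be the ratio of the smaller modulus to the larger, and let $\theta_l$ be their angle. Put
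$$s_l=4\sin^2(\theta_l/2),\qquad D_l=(1-t_l)^2+t_ls_l.$$
Then $s_l\to1$, and $\sum_l\log s_l\le0$ by concavity of $\log\sin$.

Since the weights are bounded away from zero, (3) gives $\log D_l\ge-O(1/\alpha)$. The limit $t\in(0,1]$ of $t_l$ therefore satisfies $1-t+t^2\ge1$, so $t_l\to1$. Consequently,
$$\sum_l\log(D_l/t_l)\le O\Big(\sum_l(1-t_l)^2\Big).$$
The left side is at least $\sum_l(1-t_l)-O(1/\alpha)$. It follows that $1-t_l=O(1/\alpha)$, and so the left side is at most $O(\alpha^{-2})$. Because $D_l/t_l=|y_l-y_{l+1}|^2/(|y_l||y_{l+1}|)$, we obtain
$$\prod_lg(y_{l+1},y_l)=\prod_l(D_l/t_l)^{-p}\ge1-o(1).$$

By (3), each of the six numbers $w_{y_{l+1}}g(y_{l+1},y_l)$ is at most 1, so each is at least their product. In the limit, every $a\in A$ therefore has
$$J_a\ge\prod_{a'\in A}w_{a'}\ge1-\sum_{a'\in A}(1-w_{a'})=w(A)-5.$$
By (11) and (12), $W_\infty\le w(A)+1-(w(A)-5)=6$. $\square$
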